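# Fixed-time error rates locate the optimal decision surfaces of Gaussian visual search

Claude

*Autonomous unpublished manuscript*

## Abstract

An observer who looks for a target in clutter has to decide when to stop. The optimal rule is given by two surfaces in a space of high dimension, and dynamic programming can find them only for very small displays. The ideal observer for a fixed display time, in contrast, is classical. Does the fixed-time problem determine the stopping rule?

We show that it does, up to a universal constant, when the inputs are Gaussian random walks and time has a linear cost. For any finite set of possible displays, a criterion built from fixed-time error rates locates both surfaces to within 11 in log odds. For one target among known distractors, with arbitrary drift-rates at $M$ locations, we obtain closed formulas that are also accurate to a universal constant. The target-present formula adds up local terms, while the target-absent formula ranks the locations. In the worst case over drift-rates and costs, the best additive rule misplaces the target-absent surface by $(\frac14+o(1))\log M$. For Poisson inputs the fixed-time criterion can fail.

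## Introduction

A searcher who has found nothing must either give up or look a little longer. The right choice depends on the probability that a target is present, and also on where that probability lies. One suspicious item can be checked quickly. The same suspicion spread over many items may not be worth pursuing.

Ideal observers for search come in two kinds. When the experimenter fixes the display time, the observer applies a threshold to a likelihood ratio, and signal detection theory gives its error rate (ER) [1,2]. When the observer chooses the response time (RT), the sequential probability ratio test (SPRT) is optimal for a single item [3,4], and it has been used to model search [5]. Chen and Perona [6] found numerically that the SPRT is already sub-optimal with two locations. They conjectured that the optimal surfaces are level sets of scaled softmax functions. For displays with uncertain distractors they derived the likelihood ratio, but no stopping rule.

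We ask whether the second kind of observer can be recovered from the first, and obtain three results for Gaussian inputs. First, fixed-time error rates locate both decision surfaces up to a universal constant, in all the search designs of [6]. Second, when the appearances of target and distractors are known, this gives explicit surfaces for every set-size and all drift-rates. Third, no additive pooling of local evidence gives the target-absent surface with bounded error in all such tasks. This includes the conjectured softmax.

Three lines of earlier work are close to ours.

* Schwarz [7] and Lorden [8] enclosed Bayes stopping boundaries between level sets of the posterior error. Lorden's band has bounded width as the cost of time vanishes, but the width depends on the model. Our formulas show that such a band must widen with the set-size. The almost optimal multichannel tests of [9] likewise concern a fixed model with vanishing error rates.
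* Ernst, Peskir and Zhou [10] characterized the exact boundaries of a three-location identification problem by integral equations. Ekström and Wang [11] obtained qualitative properties of boundaries when the drifts are independent.
* Sequential and fixed-sample performance have been related for two simple Brownian hypotheses [12], and for composite nulls to first order as the level vanishes [13].

Our bounds concern the surfaces themselves and involve no limit. To our knowledge they are the first such bounds for arbitrary finite Gaussian hypotheses with constants independent of the model.

## Results

### Two ideal observers

#### Review of search with free viewing time

The input is $X(t)=\theta t+W(t)$, where $W$ is a standard Brownian motion in $\mathbb R^d$ and the drift $\theta$ depends on the display. There are finitely many target-present displays, indexed by $H_1$, and finitely many target-absent displays, indexed by $H_0$. Their drifts are arbitrary. This covers homogeneous search, tied or independent distractors, and unknown set-size.

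Let $P_l$ be the law of $X$ under display $l$, and let $\mathcal F_t$ be the observations up to time $t$. A *state* is a pair $(x,y)$ of nonnegative weight vectors on $H_1$ and $H_0$. The weights are proportional to the current posterior probabilities. Write $P_x=\sum_l x_lP_l$, $E_x=\sum_l x_lE_l$ and $|x|=\sum_l x_l$. Let $x_J$ be $x$ with the coordinates outside $J$ set to zero. Logarithms are natural.

A test consists of a stopping time $T$ and an $\mathcal F_T$-measurable decision $D\in\{0,1\}$. As in [6], its risk with cost of time $c>0$ is
$$P_x(D=0)+P_y(D=1)+c\,(E_xT+E_yT).$$
Let $\mathcal D_0$ and $\mathcal D_1$ be the sets of states where it is optimal to answer "absent" or "present" at once. The ideal observer stops on entering one of them [4]. Answering "absent" at once costs $|x|$. Hence $(x,y)\in\mathcal D_0$ exactly when every test of finite risk satisfies
$$P_x(D=1)-cE_xT\ \le\ P_y(D=1)+cE_yT. \tag{1}$$

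For nonzero $x$ and $y$, define
$$S_-^*(x,y)=\log\inf\{\lambda>0:(x/\lambda,y)\in\mathcal D_0\}.$$
Put $S_+^*(x,y)=-S_-^*(y,x)$, with the two classes exchanged on the right. By (1), the ideal observer answers "absent" when $S_-^*\le0$ and "present" when $S_+^*\ge0$. These statistics are the signed distances, in log odds, to the two optimal surfaces.

#### Review of search with fixed display time

If the display lasts for time $t$, the least weighted error is
$$r_t(x,y)=\min_{A\in\mathcal F_t}\big[P_x(A)+P_y(A^c)\big]=E_y\min\Big(1,\frac{dP_x}{dP_y}\Big|_{\mathcal F_t}\Big).$$
Here $A$ is the event of answering "absent". This quantity can be read from the ROC curve at time $t$, and involves no stopping problem.

### Optimal decision surfaces

#### General search

Consider the display times $t_j=2^{-j}/c$ for $j\ge0$, and put
$$R(x,y)=\sum_{j\ge0} r_{t_j}(x,\,ct_j\,y).$$
In the $j$th term a miss costs 1. A false alarm costs $ct_j$, the price of doubling the viewing time. Call a state *hopeless* if
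$$R(x_J,y)\ \ge\ \tfrac12|x_J|\qquad\text{for every }J\subseteq H_1. \tag{2}$$
Informally, pursuing any group $J$ of targets costs at least half as much as missing them all.

Since $R(x_J/\lambda,y)=R(x_J,\lambda y)/\lambda$, a hopeless state stays hopeless when $x$ is scaled down. Define
$$S_-(x,y)=\log\inf\{\lambda>0:(x/\lambda,y)\text{ is hopeless}\},\qquad S_+(x,y)=-S_-(y,x).$$

**Theorem 1 (Fixed-time criterion).** *For Gaussian input in any dimension, any finite sets of displays, any $c>0$ and any nonzero $x,y$,*
$$-\log3\ \le\ S_-^*-S_-\ \le\ 11,\qquad -\log 3\ \le\ S_+-S_+^*\ \le\ 11 .$$

The lower bounds come from a test that looks at the data at the times $t_j$ (Methods 1.1).

The upper bounds are harder. Near a surface, a sequential observer can take cheap gambles that it abandons almost at once on most trials. Its hit rates are then tiny, and may differ between displays by many orders of magnitude. An estimate of the optimal risk up to a constant factor cannot tell whether such a gamble pays. We convert any gamble into fixed-time tests with high hit rates, at a total cost proportional to that of the gamble (Methods 1.2–1.3).

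The function $J\mapsto R(x_J,y)-|x_J|/2$ is submodular, because $R(x_J,y)$ is an integral of concave functions of nonnegative sums over $J$. Condition (2) can therefore be decided with a number of evaluations of $R$ that is polynomial in $|H_1|$ [14].

#### Search with known drift-rates

Now suppose there are $M$ independent locations and at most one target. Location $l$ has drift $\mu_{1,l}$ if it holds the target and $\mu_{0,l}$ otherwise. Its information rate is $I_l=(\mu_{1,l}-\mu_{0,l})^2/2>0$.

There is a single target-absent display, with law $P_0$, and we normalize $y=1$. The state is then $x\in[0,\infty)^M$. In the notation of [6], $x_l=e^{Z_l}/M$, where $Z_l$ is the local log likelihood ratio.

The *gap* between two target-absent regions $\mathcal A,\mathcal B$ is the infimum of the $g\ge 0$ with $e^{-g}\mathcal A\subseteq\mathcal B$ and $e^{-g}\mathcal B\subseteq\mathcal A$. For target-present regions, replace $e^{-g}$ by $e^g$. The gap is the largest common shift of the $Z_l$ needed to pass from one surface to the other, and it obeys the triangle inequality. Throughout, $C$ denotes a universal constant whose value may change.

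Give each location two waiting times:
$$w_l^-=\frac1{I_l}\Big(1+\log^+\frac{c}{I_lx_l}\Big),\qquad w_l^+=\frac1{I_l}\Big(1+\log^+\frac{I_l}{cx_l}\Big).$$
Each is one integration time $1/I_l$, plus the mean time a target at $l$ needs to lift $x_l$ to $c/I_l$ or to $I_l/c$. Locations with $x_l=0$ contribute nothing to the sums below.

**Theorem 2 (Explicit surfaces).** *For all $M$, $I_1,\dots,I_M$ and $c$, the regions $\mathcal D_1$ and $\mathcal D_0$ are within gap $C$ of, respectively,*
$$\widehat{\mathcal D}_1=\Big\{x:\ \sum_l x_l\min(1,cw_l^+)\ge1\Big\},$$
$$\widehat{\mathcal D}_0=\Big\{x:\ \sum_{l:\,w_l^-\le t}x_l\le\min(1,ct)\ \text{ for all }t>0\Big\}.$$
*The region $\mathcal D_0$ is also within gap $C$ of the polytope*
$$\mathcal K=\{x:\ |x_J|\le\min(1,cT_J)\text{ for all nonempty }J\},$$
*where $T_J$ is defined by $\sum_{l\in J}e^{1-I_lT_J}=1$.*

The target-absent rule gives up when there is no horizon $t$ at which the odds that could be resolved exceed the cost $ct$. It can be checked by sorting the $w_l^-$, in $O(M\log M)$ operations.

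In homogeneous search, where $I_l=I$, we have $T_J=(1+\log|J|)/I$. List the coordinates in decreasing order. Then $\mathcal K$ is given by
$$x_{(1)}+\dots+x_{(k)}\le\min\Big(1,\frac cI(1+\log k)\Big),\qquad k=1,\dots,M. \tag{3}$$
For $c\le I/(1+\log M)$ this is the positive part of a ball in the classical Marcinkiewicz norm.

In the same range of costs, suppose the evidence is spread evenly over $k$ locations. Theorem 2 puts the two surfaces at
$$\log|x|=\pm\big[\log(I/c)-\log(1+\log k)\big]+O(1).$$
Thus both thresholds on the log likelihood ratio move inward as the evidence spreads. This gives the size, for large $k$, of the effect seen with two locations in [6].

#### Optimality analysis of pooling rules

**Can local evidence simply be added?** Call a target-absent region *additive* if it has the form $\{x:\sum_l f_l(x_l)\le1\}$, with $f_l:[0,\infty)\to[0,\infty]$ nondecreasing and $f_l(0)=0$. The $f_l$ may depend on every parameter of the task. All four strategies compared in [6] have such regions: SPRT, SPRT-opt, Hardmax and a-SPRT, including the extension of a-SPRT to unequal drift-rates.

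**Theorem 3 (Additive pooling).** *Consider search with known drift-rates and $M\ge16$.*

*(a) For all drift-rates and costs, some additive region has gap at most $\frac14\log M+C$ from $\mathcal D_0$. For some drift-rates and cost, every additive region has gap at least $\frac14\log M-\frac12\log\log M-C$.*

*(b) In homogeneous search with $c\le I/(1+\log M)$, every region $\{\|x\|_a\le\rho\}$ with $0<a\le\infty$ and $\rho>0$ has gap at least $\frac12\log\frac{\log M}{\log\log M}-C$ from $\mathcal D_0$.*

The regions in (b) are the scaled softmax regions. Conjecture 1 of [6] therefore fails for large $M$, even if both the scale and the threshold are tuned.

**Is Gaussian input needed?** The definitions of $S_-$ and $S_-^*$ also make sense for spike trains, but Theorem 1 does not extend to them.

**Proposition 4 (Poisson input).** *For every $M\ge3$ there is a search task with $M$ locations and Poisson input, and a state, for which $S_-^*-S_-\ge\log(M/2-1)$.*

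## Discussion

With Gaussian input, the fixed-time ideal observer determines the optimal stopping rule up to a bounded shift in log odds. It has to be consulted at a range of display times and for subsets of the possible targets. With known drift-rates the two answers call for different computations. A sum of local terms suffices for "present", whereas no such sum gives "absent" with bounded error in all tasks.

The results have three limitations. First, the constants are not optimized. They establish independence of the model, but are too large to calibrate a rule at laboratory set-sizes. Second, the gap is a worst case over states. Some states are rarely visited, as [6] points out, so Theorem 3 does not say that a tuned SPRT has large risk from a uniform prior. Third, with independent distractors or unknown set-size the number of displays can be exponential in $M$. Theorem 1 still holds there, but we have no efficient way to evaluate its criterion.

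## 1 Methods

The proof of Theorem 1 combines standard devices: geometrically spaced looks, Rao–Blackwell conditioning, the gradient bound for the heat kernel, and a fourth-moment martingale inequality. By the symmetry between the classes, it suffices to treat $S_-$.

### 1.1 From fixed-time tests to a sequential test

We show that if $(x,y)$ is not hopeless, then $(3x,y)\notin\mathcal D_0$. This gives $S_-^*\ge S_--\log3$.

Choose $J$ with $R(x_J,y)<|x_J|/2$, and let $A_j$ attain $r_{t_j}(x_J,ct_jy)$. Look at the data at times $t_n<\dots<t_0$. Answer "absent" at the first look for which $A_j$ occurs, and answer "present" at $t_0$ if none does.

Since $t_{j-1}-t_j=t_j$, we have $T\le t_n+\sum_{j=1}^nt_j1_{A_j^c}$. Also $\{D=1\}\subseteq A_0^c$. Put $\kappa=P_y(D=1)+cE_yT$. For large $n$,
$$P_{x_J}(D=0)+\kappa\le R(x_J,y)+2^{-n}|y|<|x_J|/2 .$$
Hence $P_x(D=1)>|x_J|/2+\kappa>2\kappa$.

It remains to control the time spent when a target is present. Let $\Lambda(t)=dP_{3x}/dP_y$ on $\mathcal F_t$, and let $\sigma$ be the first time that $\Lambda\ge2$. Put $T'=T\wedge\sigma$. Set $D'=1$ on $B=\{\sigma\le T\}$ and $D'=D$ elsewhere. Then
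$$P_y(B)\le\tfrac12P_{3x}(B)\le\tfrac12P_{3x}(D'=1),\qquad E_{3x}T'=E_y\int_0^{T'}\Lambda\,dt\le2E_yT .$$
For this test at the state $(3x,y)$, the left side of (1) minus the right side is at least
$$\tfrac12P_{3x}(D'=1)-P_y(D=1)-3cE_yT\ \ge\ \tfrac32P_x(D=1)-3\kappa\ >0 .$$
So (1) fails. ∎

### 1.2 Smoothing a stopping time

In this section $X$ has one fixed drift $\theta$.

**Lemma 5.** *Let $\sigma$ be a stopping time with $\sigma\le s$, where $s\le t/2$. Let $G$ be an event determined by $X(t)$. Then*
$$\big|E[\sigma^21_G]-P(G)E\sigma^2\big|\le\sqrt{2s/t}\;E\sigma^2 .$$

*Proof.* Write $G=\{X(t)\in B\}$ and $P(G\mid\mathcal F_u)=f(u,X(u))$. For a unit vector $v$ and a standard Gaussian vector $\xi$,
$$\partial_vf(u,z)=(t-u)^{-1/2}\,E\big[(v\cdot\xi)\,1_B\big(z+\theta(t-u)+\sqrt{t-u}\,\xi\big)\big].$$
The expectation has absolute value at most $E(v\cdot\xi)^+=(2\pi)^{-1/2}$. So $|\nabla f|^2\le1/(\pi t)$ for $u\le s$.

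The martingale $N_u=f(u,X(u))-P(G)$ therefore has quadratic variation $Q_u\le u/(\pi t)$. By Itô's formula, $N^4-6N^2Q+3Q^2$ is a bounded martingale on $[0,s]$. Thus $EN_\sigma^4\le6E[N_\sigma^2Q_\sigma]$, and Cauchy–Schwarz gives
$$EN_\sigma^4\le36\,EQ_\sigma^2\le 36\,E\sigma^2/(\pi t)^2 .$$
The quantity to be bounded is $|E[\sigma^2N_\sigma]|$. By Hölder's inequality and $\sigma\le s$, it is at most
$$(E\sigma^{8/3})^{3/4}(EN_\sigma^4)^{1/4}\le\sqrt{6s/(\pi t)}\;E\sigma^2 .$$
Since $6/\pi<2$, the lemma follows. ∎

Let $\zeta$ be a stopping time that may be infinite, and let $b_j=2^{-j}b_0$ with $b_0>0$. Define
$$F_j=\min(1,\zeta/b_j)^2,\qquad \psi_j(X(b_j))=E[F_{j+4}\mid X(b_j)] .$$
The variable $F_{j+4}$ is $\mathcal F_{b_j}$-measurable. Given $X(b_j)$, the path on $[0,b_j]$ is a Brownian bridge whatever the drift. Hence the same function $\psi_j:\mathbb R^d\to[0,1]$ serves for all drifts.

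The next lemma is the key step. Its bound holds however small $h$ is, and it is summed over all time scales.

**Lemma 6.** *Suppose $h=P(\zeta=\infty)>0$, and let $p_j=P\big(\psi_j(X(b_j))\le h/4\big)$. Then $\sum_{j\ge0}p_j^{10}\le1/10$.*

*Proof.* Let $G_j$ be the event defining $p_j$, and let $a_j=EF_j$. We have
$$1_{\{\zeta=\infty\}}\le F_j\le F_{j+1}\le4F_j,$$
so $a_j$ is nondecreasing and at least $h$. By the definition of $G_j$,
$$E[F_{j+4}1_{G_j}]\le p_jh/4 . \tag{4}$$
Apply Lemma 5 with $\sigma=\zeta\wedge b_{j+k}$, $s=b_{j+k}$ and $t=b_j$. For $k\ge1$ it gives
$$E[F_{j+k}1_{G_j}]\ge\big(p_j-2^{(1-k)/2}\big)a_{j+k} . \tag{5}$$
Taking $k=4$ yields $p_j\le\frac43\,2^{-3/2}<\frac12$.

Fix $n\ge2$, put $k=2n+3$, and consider the indices $j$ with $2^{-n}<p_j\le2^{1-n}$. For these, the right side of (5) is at least $p_ja_{j+k}/2$. We draw two conclusions.

First, $F_{j+k}\le4^{k-4}F_{j+4}$, so (4) gives $a_{j+k}\le2^{4n-3}h$.

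Second, $F_{j+k}-F_{j+4}\ge0$, so
$$a_{j+k}-a_{j+4}\ge E[(F_{j+k}-F_{j+4})1_{G_j}]\ge p_j\Big(\frac{a_{j+k}}2-\frac h4\Big)\ge\frac{p_ja_{j+k}}4 .$$

The interval $[\log a_{j+4},\log a_{j+k})$ thus has length at least $p_j/4$, and it lies inside $[\log h,\ \log h+(4n-3)\log2]$. Because $a_j$ is monotone, no point lies in more than $k-4=2n-1$ of these intervals. The $p_j$ under consideration therefore sum to at most $4(2n-1)(4n-3)\log2$. It follows that
$$\sum_jp_j^{10}\le\sum_{n\ge2}2^{-9(n-1)}\cdot4(2n-1)(4n-3)\log2<0.09 .\qquad∎$$

### 1.3 From a sequential test to fixed-time tests

We show that if $(x,y)$ is hopeless, then $(x/48000,y)\in\mathcal D_0$. Since $\log48000<11$, this completes the proof of Theorem 1.

Discard displays of zero weight, and take any test $(T,D)$ of finite risk. Let $\zeta=T$ if $D=0$, and $\zeta=\infty$ if $D=1$. This is a stopping time. Its probability of being infinite under $P_l$ is the hit rate $h_l=P_l(D=1)$.

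Use the construction of Section 1.2 with $b_j=t_j/10$, and put
$$\Psi_j=\max_{1\le i\le10}\psi_j\big(X(ib_j)-X((i-1)b_j)\big).$$
This statistic is $\mathcal F_{t_j}$-measurable. Under each display, the ten increments are independent copies of $X(b_j)$.

For $0<u<1$ let $J(u)=\{l\in H_1:h_l>u\}$. For each $l\in J(u)$, Lemma 6 gives
$$\sum_jP_l(\Psi_j\le u/4)\le\tfrac1{10}.$$
Use $\{\Psi_j\le u/4\}$ as the event $A$ in $r_{t_j}$. By (2),
$$\tfrac12|x_{J(u)}|\le R(x_{J(u)},y)\le\tfrac1{10}|x_{J(u)}|+\sum_j2^{-j}P_y(\Psi_j>u/4).$$
Integrate over $u$. Since $\int_0^1|x_{J(u)}|\,du=\sum_lx_lh_l=P_x(D=1)$,
$$\tfrac25P_x(D=1)\le4\sum_j2^{-j}E_y\Psi_j\le40\sum_j2^{-j}E_yF_{j+4}.$$

Now $F_{j+4}\le1_{\{D=1\}}+\min(1,2^jv)^2$, where $v=160\,cT$. For $v>0$, let $\omega$ be the number of the form $2^iv$, $i\in\mathbb Z$, that lies in $[1,2)$. Summing two geometric series gives
$$\sum_{j\in\mathbb Z}2^{-j}\min(1,2^jv)^2=v(\omega+2/\omega)\le3v .$$
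Therefore
$$P_x(D=1)\le200\,P_y(D=1)+48000\,cE_yT .$$
So (1) holds at $(x/48000,y)$ for every test of finite risk. ∎

### 1.4 Explicit surfaces

We prove Theorem 2. Let $L_l(t)=dP_l/dP_0$ on $\mathcal F_t$, and put $m_l(v,t)=E_0\min(1,vL_l(t))$.

For nonnegative numbers $\xi_l$,
$$1-\prod_l(1-\xi_l\wedge1)\le1\wedge\sum_l\xi_l\le\sum_l(\xi_l\wedge1).$$
The $L_l(t)$ are independent under $P_0$. Taking $\xi_l=z_lL_l(t)$ gives
$$1-\exp\Big(-\sum_lm_l(z_l,t)\Big)\le r_t(z,1)\le\sum_lm_l(z_l,t). \tag{6}$$
We also have
$$\tfrac12\min(v,e^{-I_lt})\le m_l(v,t)\le\min\big(v,\sqrt v\,e^{-I_lt/4}\big). \tag{7}$$
The upper bound uses $E_0\sqrt{L_l(t)}=e^{-I_lt/4}$. The lower bound holds because $m_l=E_l\min(v,1/L_l)$, and $\log L_l(t)$ has median $I_lt$ under $P_l$.

**Target absent.** Let $\mathcal H$ be the set of hopeless states. By Theorem 1, the following three inclusions suffice.

*(I) $\mathcal H\subseteq C\mathcal K$.* Let $x\in\mathcal H$, fix $J$, and put $s=|x_J|$. Since $r_t(x_J,ct)\le ct$, we have $s/2\le R(x_J,1)\le2$.

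For $t\ge2T_J$,
$$\sum_{l\in J}e^{-I_lt/2}\le\Big(\sum_{l\in J}e^{-I_lT_J}\Big)^{t/(2T_J)}=e^{-t/(2T_J)} .$$
Apply (6) and (7) to $z=x_J/(ct)$ and use Cauchy–Schwarz. This gives $r_t(x_J,ct)\le\sqrt{cts}\,e^{-t/(4T_J)}$. Splitting the sum $R$ at $t_j=2T_J$, we obtain
$$s/2\le4cT_J+C\sqrt{cT_Js}.$$
Hence $s\le C\min(1,cT_J)$.

*(II) $\mathcal K\subseteq3\widehat{\mathcal D}_0$.* Let $x\notin\widehat{\mathcal D}_0$. We show that $3x\notin\mathcal K$, which is clear if $|x|>1$.

Otherwise there are a time $t$ and a minimal set $J\subseteq\{l:w_l^-\le t\}$ with $|x_J|>ct$. Each $l\in J$ has $I_lt\ge1$ and
$$x_l\ge(c/I_l)e^{1-I_lt}\ge ct\,e^{1-2I_lt}.$$
If $J=\{l\}$, then $T_J=1/I_l\le t$. If $J$ has more elements, minimality gives $|x_J|\le2ct$. Then $\sum_Je^{1-3I_lt}\le2/e<1$, so $T_J\le3t$. In both cases $3|x_J|>cT_J$.

*(III) $\widehat{\mathcal D}_0\subseteq256\,\mathcal H$.* Let $256x\in\widehat{\mathcal D}_0$, and take $J$ with $s=|x_J|>0$. Since $s\le1/256$, four of the times $t=t_j$ satisfy $4s\le ct<64s$. Fix one and put $z=x_J/(ct)$, so that $|z|\le1/4$.

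If $z_l>e^{-I_lt}$, then $I_lt\ge1$ and $c/(I_lx_l)\le e^{I_lt}$. Hence $w_l^-\le2t$, both at $x$ and at $256x$. Such locations carry total weight at most $2ct/256\le s/2$ in $x$.

The other locations in $J$ have $m_l(z_l,t)\ge z_l/2$. By (6),
$$r_t(x_J,ct)\ge ct\big(1-e^{-s/(4ct)}\big)\ge s/8 .$$
The four terms together give $R(x_J,1)\ge s/2$.

**Target present.** With the classes exchanged, (2) is the single condition
$$R_+(x):=\sum_jr_{t_j}(ct_jx,1)\ge\tfrac12.$$
Put $q_l=\sum_jm_l(ct_jx_l,t_j)$ and $g_l=x_l\min(1,cw_l^+)$. Let $q$ and $g$ be their sums over $l$. By (6), $1-e^{-q}\le R_+\le q$.

Fix a location with $x_l>0$. Put $\beta=cx_l/I_l$ and $w=\min(1/c,w_l^+)$, so that $g_l=cx_lw$. We derive three estimates from (7).

* *$q_l\le Cg_l$.* The whole sum $q_l$ is at most $2x_l$. The terms with $t_j\le4w_l^+$ total at most $8cx_lw_l^+$. For the others, $u=I_lt_j$ satisfies $e^{-u/8}\le\sqrt\beta$, so the term is at most $\beta\sqrt u\,e^{-u/8}$. These terms total at most $C\beta\le Ccx_lw_l^+$.
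* *$q_l\ge\frac18\min(1,g_l)$.* Take $t_j\in(w/4,w/2]$. Then $ct_jx_l\ge g_l/4$, and $e^{-I_lt_j}\ge\frac12\min(1,\sqrt\beta)\ge\frac14\min(1,g_l)$. The last step uses $g_l\le\beta(1+\log\frac1\beta)\le2\sqrt\beta$ for $\beta\le1$.
* *If $g_l\ge16$, then $q_l>\log2$.* In this case $\beta>1$, so $w\le1/I_l$. Each of the four times $t_j\in(w/16,w]$ contributes at least $1/(2e)$, and $2/e>\log 2$.

By the first estimate, $R_+\ge1/2$ implies $g\ge1/C$. By the other two, $g\ge128$ implies $q>\log 2$, and hence $R_+\ge1/2$. Finally, the definition of $w_l^+$ gives
$$g(Kx)\ge\frac K{1+\log K}\,g(x)\qquad(K\ge1).$$
So $\{R_+\ge1/2\}$ and $\widehat{\mathcal D}_1=\{g\ge1\}$ are within gap $C$, and Theorem 1 finishes the proof. ∎

### 1.5 Additive pooling

We prove Theorem 3. By Theorem 2, we may replace $\mathcal D_0$ by $\mathcal K$.

**Upper bound in (a).** Reflect $\mathcal K$ in the coordinate hyperplanes to obtain a symmetric convex body. By John's theorem [15], this body contains a unique ellipsoid $\mathcal E$ of largest volume, and is contained in $\sqrt M\,\mathcal E$. Uniqueness makes $\mathcal E$ invariant under the reflections, so it is aligned with the axes. (The same argument is used for submodular functions in [16].) The nonnegative part of $M^{1/4}\mathcal E$ is an additive region with gap at most $\frac14\log M$.

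**Lower bound in (a).** Let $n=\lfloor\sqrt M\rfloor$. Form $n$ groups of $n$ locations, with $I_l=2^i$ in group $i=1,\dots,n$. Give any remaining locations $I_l=2$. Take $c=1/(1+\log M)$, so that $cT_J\le1$ for all $J$.

Suppose an additive region $\mathcal B$ satisfies $\mathcal K/\lambda\subseteq\mathcal B\subseteq\lambda\mathcal K$, with $2\lambda^2(1+\log n)<n$. Put $v_i=c\,2^{-i-1}/\lambda$.

Consider the state equal to $v_i$ on group $i$ and zero elsewhere. Its total weight exceeds $\lambda c\,2^{-i}(1+\log n)$, so it lies outside $\lambda\mathcal K$, and hence outside $\mathcal B$. Some location $l_i$ in group $i$ therefore has $f_{l_i}(v_i)>1/n$.

Let $x$ equal $v_i$ at $l_i$ for each $i$, and zero elsewhere. Then $x\notin\mathcal B$. But if $i$ is the first group that meets $J$, then $\lambda|x_J|\le c\,2^{-i}\le cT_J$. So $x\in\mathcal K/\lambda$, a contradiction. The gap is thus at least $\frac12\log\frac n{2(1+\log n)}$, which gives the claim.

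**Part (b).** Measure $x$ in units of $c/I$. Put $\ell=\log M$ and $\epsilon=1-1/a$. By (3), the point $u=(1,\frac12,\dots,\frac1M)$ lies in $\mathcal K$. The points $(1,0,\dots,0)$ and $\frac{1+\ell}M(1,\dots,1)$ are the last points of $\mathcal K$ on their rays. So $\mathcal K/\lambda\subseteq\{\|x\|_a\le\rho\}\subseteq\lambda\mathcal K$ implies
$$\lambda^2\ge\|u\|_a\max\Big(1,\frac{M^\epsilon}{1+\ell}\Big).$$

Let $\epsilon_0=2(\log\ell)/\ell$, which lies in $(0,1)$. If $\epsilon\ge\epsilon_0$, then $\lambda^2\ge\ell^2/(1+\ell)$. Otherwise, apply Hölder's inequality to the first $k=\lfloor e^{1/\epsilon_0}\rfloor\le M$ coordinates:
$$\|u\|_a\ge\|u\|_{1/(1-\epsilon_0)}\ge k^{-\epsilon_0}\log(k+1)\ge\frac1{e\epsilon_0}.$$
In both cases $\lambda^2\ge\ell/(2e\log\ell)$. ∎

### 1.6 Poisson input

We prove Proposition 4. Let distractors be silent, and let a target at location $l$ emit spikes at rate $2^{l-1}c$. Take $x_l=2^{-l}$ for $l=1,\dots,M$, and $y=1$. Then
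$$r_t(x_J,ct)=\min\Big(ct,\sum_{l\in J}x_le^{-2^{l-1}ct}\Big).$$
For $l\in J$, the term $j=l$ of $R(x_J,1)$ is at least $e^{-1/2}x_l\ge x_l/2$. So the state is hopeless, and $S_-\le0$.

Now watch for a time $\delta$, and answer "present" if a spike occurs. If $(x/\lambda,1)\in\mathcal D_0$, then (1) gives
$$Mc\delta/2-c|x|\delta+o(\delta)\le\lambda c\delta\qquad(\delta\to0).$$
Since $|x|<1$, this forces $\lambda\ge M/2-1$. Hence $S_-^*\ge\log(M/2-1)$. ∎
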